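# Bounded Slowdown at Every Load Below Capacity: Distributed Scheduling in Multi-hop Wireless Networks with Unknown Link Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study packet delay in wireless networks under primary interference when arrival rates and link rates are unknown. For every $\epsilon\in(0,1)$ we give a distributed scheme that supports a $1-\epsilon$ fraction of the capacity region on any graph. If routes have at most $H$ hops, the expected end-to-end delay of every packet is $O(\epsilon^{-3}\log(2H/\epsilon))$ times the delay it would have in an empty network. This factor does not depend on the number of nodes, the degrees, the number of flows, or any rate. The control overhead per slot is polynomial in $1/\epsilon$ and $\log 2H$. For single-hop traffic, both the slowdown and the overhead therefore depend on $\epsilon$ alone. The scheme combines a local edge-coloring algorithm for multigraphs with a youngest-first rule for packets that fall behind.

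## I. Introduction

A wireless link scheduler should carry as much traffic as possible, deliver it quickly, and use only local information. Maximum weighted matching attains the capacity region but is centralized [2]. Carrier-sensing algorithms attain it in a distributed way [4]. Under primary interference, the augmentation algorithm of Bui, Sanghavi and Srikant attains a $1-O(1/k)$ fraction with $O(k)$ control mini-slots per slot [3]. These results concern throughput, and for general interference graphs it is computationally hard to obtain low delay as well [7].

Several authors have removed the assumption that link rates are known. Stahlbuhk et al. combine greedy matching with confidence bounds and obtain half of the capacity region [5]. Park, Kang and Joo combine augmentation with confidence bounds and obtain the fraction $\frac{k-1}{k+1}$ [1]. Their aim is a scheme for large networks, but the constants in their analysis grow exponentially with the number of nodes, and they give no delay guarantee. For bipartite systems, Freund et al. obtain queue lengths polynomial in the system size [6].

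Known delay bounds that are independent of the network size give up much of the throughput. Under primary interference, Jagabathula and Shah obtain delay linear in the number of hops at one fifth of capacity [8]. Huang, Lin and Wang obtain such a bound with a distributed scheme at about one half [9]. The throughput loss of Pei et al. grows with the delay targets [10]. Near capacity, the best-studied case is the $n\times n$ switch, which is bipartite and single-hop and has unit packets. There, centralized batching gives delay $O(\epsilon^{-2}\log n)$ at load $1-\epsilon$ [11]; see [12], [13] for later progress.

We show that under primary interference no fixed fraction of capacity has to be given up. The *slowdown* of a packet is its expected delay divided by its own total transmission time. Our contributions are as follows.

- We give a scheme, C$^k$-YF, that supports a $1-7/k$ fraction of the capacity region. Every packet has slowdown $O(k^3\log(kH))$ when routes have at most $H$ hops (Theorem 1). We know of no earlier bound of this kind on general graphs, even for a centralized scheduler that knows all rates.
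- The bound holds for arbitrary unknown distributions of transmission times, and conditionally on the whole past. It is stronger than a constant bound on each queue length, which would allow a flow of rate $\lambda$ a delay of order $1/\lambda$.
- We give a local algorithm that edge-colors a sequence of multigraphs. Its guarantee for an edge depends only on small subgraphs of higher-priority edges around that edge (Proposition 1).
- We show that the overhead per slot is polynomial in $k$ and $\log 2H$ (Proposition 2). The polynomial has high degree, so this is a result about what is achievable and not a practical protocol.

Several ingredients have precedents. Moving a missing color along uncolored edges comes from sequential multigraph coloring; see Sanders and Steurer [14]. Stopping long alternating paths at random points is used in [15]. Distributed approximate matching in general graphs is treated in [16], and Chen's streaming framework also confines odd-set constraints to small clusters [17]. Frames with a clean-up channel appear in [18], [19], and last-in-first-out priority in [8]. The new parts are the batch-by-batch local coloring and the analysis of the clean-up channel, which uses no bound on degrees or transmission times.

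Section II gives the model and Section III the scheme. Section IV proves the delay bound and Section V bounds the overhead. Section VI discusses the limits of the result, and Section VII concludes.

## II. System Model

The network is a finite graph $\mathcal G=(\mathcal V,\mathcal L)$ with directed links. Time is slotted. The links active in a slot must form a matching, and each active link serves one packet. Let $\mathcal S$ be the set of incidence vectors of matchings. The network starts empty.

There are finitely many flows. Flow $f$ has a fixed route $(e_1,\dots,e_h)$ with $h\le H$. In each slot it generates a packet with probability $\lambda_f$. A packet has positive integer *sizes* $(s_1,\dots,s_h)$: it must be served in $s_g$ slots on link $e_g$, not necessarily consecutive, before it can move on. Size vectors are identically distributed within a flow and have finite means. Arrivals and size vectors are independent over flows and slots.

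The scheduler knows neither the arrival rates nor the size distributions. It learns $s_g$ only when hop $g$ is complete. The model of [1] in which each transmission on link $e$ succeeds with unknown probability $\mu_e$ is the case $H=1$ with geometric sizes of mean $1/\mu_e$.

The load of link $e$ is
$$x_e=\sum_f\lambda_f\sum_{g:\,e_g=e}\mathbb E[s_g],$$
where the inner sum refers to the route and sizes of $f$. The capacity region is $\Lambda=\{\boldsymbol\lambda:\boldsymbol x\in\operatorname{conv}\mathcal S\}$. If $\boldsymbol\lambda\in\gamma\Lambda$, then for every node $v$ and every node set $U$ of odd cardinality,
$$\sum_{e\ni v}x_e\le\gamma,\qquad \sum_{e\subseteq U}x_e\le\gamma\,\frac{|U|-1}{2}.\tag{1}$$

The *delay* $D$ of a packet counts the slots from its arrival through its last transmission. Write $\sigma_g=s_1+\dots+s_g$, with $\sigma_0=0$. Under any scheduler $D\ge\sigma_h$, and equality is possible in an empty network.

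Each slot has a control phase made of mini-slots. In a mini-slot a node can reliably send $O(1)$ words to each neighbor. A word holds an identifier, a time stamp or a counter. Nodes know the slot number and the parameters $k$ and $H$, and use only private randomness. This message-passing model is stronger than that of [1], [3], where control messages may collide.

Fix an integer $k\ge100$ and put
$$\nu=kH,\qquad \ell=\lceil40\ln\nu\rceil,\qquad m=k^2\ell,\qquad d=(1-1/k)m,$$
$$K=km,\qquad T=(k+1)m,\qquad \eta=\nu^{-12}.$$
Since $\ell\le\nu^2$, we have $K\le\nu^5$.

## III. Coloring with Youngest-First Recovery (C$^k$-YF)

A *frame* has $T$ slots. It consists of $m$ blocks, each made of $k$ *calendar slots* followed by one *recovery slot*. The $K$ calendar slots of a frame are the colors of an edge coloring.

Packets are totally ordered by *priority*. A packet that entered the network later has higher priority, and ties are broken by flow identifier. A packet keeps its priority along its route.

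### A. Operation of a packet

A packet asks for one slot in every second frame. A slow link holds its packets longer, and so makes proportionally more requests. For this reason no rate has to be estimated.

**Algorithm 1: A packet that is on time.**

1. On arrival in frame $n$, draw a uniform *label* $b\in\{1,\dots,k-2\}$. The packet's *own frames* are $n+2,n+4,\dots$.
2. While hop $g$ is unfinished, the packet appears in each own frame as an edge, parallel to $e_g$, in that frame's multigraph $G_b$. Algorithm 3 colors $G_1,\dots,G_{k-2}$.
3. If the edge gets color $c$, transmit in the $c$-th calendar slot. Otherwise record a *miss*.
4. If the first $r$ own frames of this hop contain more than $r/k$ misses, become *late* at the end of the $r$-th one. Use Algorithm 2 for the rest of the route.
5. On finishing hop $g$, wait until $N_g=\lfloor ks_g/(k-1)\rfloor$ own frames of this hop have passed. Then start the next hop.

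A packet that appears in the $r$-th own frame of hop $g$ satisfies $(r-1)(1-1/k)\le s_g-1$. Hence $r\le N_g$, and step 5 is well defined. The multigraphs of frame $n+2$ are determined at the end of frame $n$. They are colored during frame $n+1$.

Late packets use only recovery slots, for which they *bid*. A bid *wins*, and the packet transmits, if no packet of higher priority bids in that slot on a link sharing a node with its link. Otherwise the bid *loses*.

**Algorithm 2: A late packet at hop $g$.** Time is counted in recovery slots.

1. Set $w=1+\sigma_{g-1}$.
2. Open a *window* of $w$ slots and choose one of them uniformly.
3. From that slot on, bid in every slot. This *trial* succeeds when the hop is finished. It is *aborted* as soon as its losses outnumber its wins.
4. Wait until both the trial and the window have ended. After a success, go to the next hop. After an abort, double $w$ and return to step 2.

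Late packets never affect packets that are on time, nor late packets of higher priority.

### B. Coloring a frame

The multigraphs $G_b$, which we call *batches*, are inserted one at a time. Recoloring inserts most of a batch into the colors already available. What remains has small components, and these are colored with $m$ new colors.

An odd node set $U$ with $|U|\ge3$ is *overfull* in a multigraph if it spans more than $m(|U|-1)/2$ edges. For an edge $j$ of a multigraph $G$, let $G^j$ consist of $j$ and the edges of higher priority. We call $j$ *crowded in $G$* if either

- an end of $j$ has degree greater than $d$ in $G^j$, or
- both ends of $j$ lie in a set of at most $k$ nodes that is overfull in $G^j$ and induces a connected subgraph of $G^j$.

An edge crowded in a subgraph of $G$ is crowded in $G$.

An uncolored edge of the current batch is first *waiting* and then *pending*. A *cluster* is a connected component of the graph of pending edges; isolated nodes are clusters too. A cluster is *large* if it has more than $k$ nodes. A *dropped* edge is not considered again in this frame. Set
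$$p=\frac1{12kK},\qquad \Phi=6K\ell,\qquad I=\frac{8K}{p},\qquad R=2k^2K\Phi I,\qquad L=40kpR.$$

**Algorithm 3: Coloring.** For $b=1,\dots,k-2$, perform steps 1–3.

1. Drop every edge of $G_b$ that is not among the $d$ highest-priority edges of $G_b$ at both of its ends. The other edges are waiting.
2. Repeat the following *phase* $\Phi$ times, using only the colors $1,\dots,bm$.
   - Each waiting edge volunteers with probability $1/(2K)$. It becomes pending if no other volunteer touches the cluster of either of its ends.
   - Run Algorithm 4 a total of $I$ times, recomputing the clusters before each run.
   - Drop the pending edges of every cluster that is still large.
3. Drop the waiting edges. In each cluster, drop the pending edges that are crowded in that cluster. Color the others with $bm+1,\dots,(b+1)m$, as Lemma 2 permits.

Finally, repeat the following *repair* step $\ell$ times. Each edge that was *cut* by Algorithm 4 and is still uncolored proposes a uniform color among the last $m$. It keeps the color if no adjacent edge has or proposes it.

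Clusters have at most $k$ nodes at the start of a phase. Each is touched by at most one new pending edge. Thus clusters always have at most $2k$ nodes and at most $kd\le K$ pending edges.

A color is *missing* at a node if no incident edge has it. To *flip* an $\alpha\beta$-component is to exchange the colors $\alpha$ and $\beta$ on a component of the subgraph formed by those two colors.

One run of Algorithm 4, an *attempt*, has $2k$ sweeps of $K$ rounds each. The pair $\{\alpha,\beta\}$ is handled in round $\alpha+\beta\bmod K$, so different pairs in one round are disjoint. Algorithm 3 has at most $R$ rounds in all.

**Algorithm 4: An attempt, run by all large clusters in parallel.**

1. Choose a color $\alpha$ missing at two nodes of the cluster, and a path $v_0v_1\cdots v_r$ of pending edges between them.
2. At the start of each sweep, if $\alpha$ is missing at $v_1$, color $v_0v_1$ with $\alpha$ and stop. Otherwise choose a color $\beta$ missing at $v_1$.
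3. In the round of $\{\alpha,\beta\}$, let $P$ be the $\alpha\beta$-component of $v_1$. It is a path starting at $v_1$, possibly with no edges.
   - If $P$ has at most $L$ edges and ends at $v_0$, flip it. Remove $v_0$ from the pending path, renumber, and forget $\beta$.
   - Otherwise *fire* with probability $p$, and then stop whether or not the cluster fired.
4. Also stop if another cluster's flip makes $\alpha$ present at $v_0$ or $v_r$, or makes $\beta$ present at $v_1$.

A firing cluster acts as follows. If $P$ has more than $L$ edges, it *cuts* a uniformly chosen one of the first $L$ by uncoloring it. After all cuts of the round, it flips the $\alpha\beta$-component now containing $v_1$. A component claimed by two clusters is flipped once. After all flips, it colors $v_0v_1$ with $\alpha$ if $\alpha$ is missing at both ends.

## IV. Performance Evaluation

We first analyze one coloring with arbitrary input, and then follow a packet across frames.

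### A. Coloring performance in a single frame

**Lemma 1.** *An attempt keeps the coloring proper. Whatever the state at its start, each large cluster colors one of its pending edges with probability at least $p/2$.*

**Lemma 2.** *Let $C$ be a multigraph with at most $k$ nodes and maximum degree at most $d$. The edges that are not crowded in $C$ can be properly colored with $m$ colors.*

These lemmas are proved in Appendices A and B. They give the following guarantee, proved in Appendix C.

**Proposition 1.** *For any input, Algorithm 3 produces a proper partial coloring of $G_1\cup\dots\cup G_{k-2}$ with $K$ colors. Each edge of $G_b$ that is not crowded in $G_b$ is colored with probability at least $1-\eta$.*

In particular, every slot carries a matching. The guarantee for an edge holds however many edges of lower priority are present.

### B. Delay across frames

Index potential packets by pairs (slot, flow), ordered by priority. The *mark* of an index records whether the packet exists, its sizes and its label. For a packet $j$ arriving in slot $a_j$, let $\mathcal F_j$ be generated by the history before slot $a_j$ and the marks of $j$ and all lower indices. Marks of higher indices are independent of $\mathcal F_j$.

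**Lemma 3.** *Suppose $\boldsymbol\lambda\in(1-7/k)\Lambda$. Every packet $j$ satisfies*
$$\Pr\{j\text{ becomes late}\mid\mathcal F_j\}\le\delta:=4\nu\eta.$$
*This also holds if all arrivals after a fixed slot are suppressed.*

The proof is in Appendix D. We can now prove the main result.

**Theorem 1.** *Suppose $\boldsymbol\lambda\in(1-7/k)\Lambda$. Under C$^k$-YF, every packet $j$ with sizes $(s_1,\dots,s_h)$ has*
$$\mathbb E[D\mid\mathcal F_j]\le10\,T\,(s_1+\dots+s_h),\qquad T=(k+1)k^2\lceil40\ln(kH)\rceil.$$

*Proof.* First suppress all arrivals after a slot $t_0$, so that there are finitely many indices. For a packet $j$, let $\tau_g$ be the last slot it spends at hop $g$, including the prescribed waiting. Put $D_g=\tau_g-a_j+1$, so that $D\le D_h$. Let $Y_g$ be its number of bids at hop $g$, and set
$$y=\frac1{32(k+1)H}.$$
We show, by induction from the highest index downward, that for all $g$,
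$$\mathbb E[D_g\mid\mathcal F_j]\le10T\sigma_g,\qquad \mathbb E[Y_g\mid\mathcal F_j]\le y\,s_g.\tag{2}$$
Assume (2) for all packets of higher priority than $j$. All expectations below are conditional on $\mathcal F_j$.

*Time spent at a hop.* Let $A_g$ be the number of aborts at hop $g$. Let $W_g$ be the total length of its windows other than the first. Both are zero if $j$ is not late at that hop.

An aborted trial has one more loss than wins, and a successful trial has no more losses than wins. Therefore
$$Y_g\le2s_g\,\mathbb I\{j\text{ late}\}+A_g.\tag{3}$$
If $j$ is late at hop $g$, it spends there at most
$$(1+\sigma_{g-1})+W_g+Y_g\le3\sigma_g+2W_g$$
recovery slots. Each recovery slot accounts for $k+1$ slots of time. The time spent under Algorithm 1 during the first $g$ hops is at most $(1+2\sum_{r\le g}N_r)T\le4T\sigma_g$. Hence
$$D_g\le4T\sigma_g+(k+1)\sum_{r\le g}\bigl(3\sigma_r\,\mathbb I\{j\text{ late}\}+2W_r\bigr).\tag{4}$$

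*Windows and blocked slots.* Fix $g$. A recovery slot is *blocked* if a higher-priority packet bids in it on a link sharing a node with $e_g$. It is *bad* if it begins an interval of at most $2s_g$ recovery slots of which more than half are blocked. A trial can be aborted only if it starts in a bad slot.

Condition on all randomness except the choices of $j$ in Algorithm 2. Those choices do not affect higher-priority packets, so the bad slots are now fixed. A window of length $w$ with $z$ bad slots causes an abort with probability at most $z/w$, and the next window has length $2w$. Summing over windows gives
$$\mathbb E W_g\le2\,\mathbb E[\text{number of bad slots in the windows of hop }g].$$

Cover these bad slots from left to right: take the first uncovered one, together with an interval witnessing that it is bad. The chosen intervals are disjoint, each is more than half blocked, and all end by slot $\theta=\tau_g+2(k+1)s_g$. Let $Z_g$ count all bids ever made on links sharing a node with $e_g$ by higher-priority packets that arrive by slot $\theta$. Then
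$$\mathbb E W_g\le4\,\mathbb E Z_g.\tag{5}$$
By induction, the total number of higher-priority bids has finite mean. So (4) and (5) show that every $\mathbb E D_g$ is finite.

*Counting the blocking bids.* Consider a higher index $i$ in slot $t$. The event $\{t\le\theta\}$ is determined by $\mathcal F_j$ and the history before slot $t$. It is therefore $\mathcal F_i$-measurable and independent of the mark of $i$.

Apply (2) to $i$, average over its mark, and sum over flows. By (1), the links sharing a node with $e_g$ have total load at most 2. Thus
$$\mathbb E Z_g\le2y\sum_{t\ge a_j}\Pr\{t\le\theta\}=2y\bigl(\mathbb E D_g+2(k+1)s_g\bigr).\tag{6}$$

*Closing the induction.* Substitute (5) and (6) into (4). Using Lemma 3, $D_r\le D_g$ for $r\le g$, and $3H\delta\le1$, we obtain
$$
\begin{aligned}
\mathbb E D_g&\le4T\sigma_g+3(k+1)H\delta\sigma_g+16(k+1)Hy\,\mathbb E D_g+32(k+1)^2y\,\sigma_g\\
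&\le5T\sigma_g+\tfrac12\,\mathbb E D_g.
\end{aligned}
$$
This proves the first inequality in (2). Now (5) and (6) give $\mathbb E W_g\le96yT\sigma_g\le T\sigma_g$.

If $A_g\ge1$, the last window alone shows that
$$W_g\ge2^{A_g}(1+\sigma_{g-1})\ge\frac{A_g^2}{2}\cdot\frac{\sigma_g}{s_g}.$$
Hence $\mathbb E A_g^2\le2Ts_g$. Since $A_g=0$ unless $j$ is late, Cauchy–Schwarz and (3) yield
$$\mathbb E Y_g\le2\delta s_g+\sqrt{2\delta Ts_g}\le\bigl(2\delta+\sqrt{2\delta T}\bigr)s_g.$$
We have $8T/y^2\le9000\nu^7$ and $\delta=4\nu^{-11}$. Thus $\delta\le y^2/(8T)$, and the right side is at most $ys_g$. This completes the induction.

Suppressing arrivals after $t_0$ does not change $\min\{D,t_0-a_j\}$. Letting $t_0\to\infty$ proves the theorem. ∎

Taking $k=\max\{100,\lceil7/\epsilon\rceil\}$ gives the bound in the abstract. If each transmission on link $e$ succeeds independently with probability $\mu_e$, the expected delay of a packet is
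$$O\Bigl(\epsilon^{-3}\log\frac{2H}{\epsilon}\Bigr)\cdot\sum_{g=1}^h\frac1{\mu_{e_g}}.$$

**Corollary 1.** *Under the same assumption, let $q_f(t)$ be the number of packets of flow $f$ in the network in slot $t$. For every $t$,*
$$\frac1t\sum_{\tau\le t}\mathbb E q_f(\tau)\le10T\lambda_f\,\mathbb E\sigma_h.$$
*These bounds sum to at most $5T|\mathcal V|$. Moreover, $q_f(t)/t\to0$ almost surely.*

*Proof.* The sum $\sum_{\tau\le t}q_f(\tau)$ is at most the total delay of the flow's packets that arrive by $t$. This gives the first claim. The second follows from $\sum_f\lambda_f\mathbb E\sigma_h=\sum_ex_e\le|\mathcal V|/2$.

For the last claim, $q_f$ increases by at most one per slot. If $q_f(t)\ge ct$ for some $t\in[2^n,2^{n+1}]$, then $\sum_{\tau\le2^{n+1}}q_f(\tau)\ge c^24^n/2$. For fixed $c>0$ this has probability $O(2^{-n})$ by Markov's inequality. Apply the Borel–Cantelli lemma. ∎

*Remarks:* Theorem 1 is conditional on $\mathcal F_j$, so the guarantee for a new packet holds whatever backlog it finds. No second moment of the sizes is used. A short packet therefore keeps its guarantee next to links that are arbitrarily slow.

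## V. Distributed Implementation

**Proposition 2.** *C$^k$-YF can be implemented with $O(k^{27}\log^9(kH))$ mini-slots per slot.*

*Proof.* For a recovery slot, each transmitter reports the highest-priority bid on each of its links. Each node grants the highest incident bid, and a bid wins if both ends grant it. This takes $O(1)$ mini-slots.

For step 1 of Algorithm 3, each transmitter reports at most $d$ packets per link and batch. The two ends then exchange their selections. This takes $O(K)$ mini-slots in all.

A cluster has at most $2k$ nodes. Its pending edges, missing colors and incident volunteers occupy $O(kK)$ words. These can be flooded along the pending edges in $O(k^2K)$ mini-slots. The member with the smallest identifier makes the cluster's decisions.

To trace, cut and flip a path, a token makes a constant number of trips of at most $L+1$ steps. A link carries at most $K$ colored edges. In a given round each belongs to at most one two-colored path, which is traced from at most two ends. All tokens can therefore advance one step in $O(K)$ mini-slots.

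A round thus takes $O(KL)$ mini-slots, and Algorithm 3 takes $O(RKL)$. Spread over a frame, this is $O(RL)$ per slot. Finally, $R=O(k^3K^4\ell)$, $L=O(k^3K^3\ell)$ and $K=k^3\ell$. ∎

## VI. Limits of the Result

For fixed $\epsilon$ and $H$, Theorem 1 is optimal up to a constant factor for all packets at once, since $D\ge\sigma_h$. Some dependence on $\epsilon$ is necessary: a single link with $\mu=1/2$ at load $1-\epsilon$ has mean delay of order $1/\epsilon$. We have not closed the gap to $\epsilon^{-3}\log(1/\epsilon)$, and we do not know whether the factor $\log H$ is needed.

The restriction on the interference model cannot be dropped.

**Proposition 3.** *For every $\rho\in(0,1)$ and every $C$, there are a conflict graph and single-hop unit-size traffic at load $\rho$ such that no scheduler gives every packet expected delay at most $C$.*

*Proof.* Take an even number $N>8C$ of groups of $n$ links. Let two links conflict exactly when they lie in different groups. Give each link arrival rate $\rho/N$. The load is $\rho$, and the total arrival rate is $\rho n$.

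In any $N/2$ consecutive slots, at least $N/2$ groups receive no service. The number of arrivals to each group in those slots is binomial with mean $\rho n/2$. For large $n$, the minimum of these $N$ numbers has mean at least $\rho n/4$. So from slot $N/2$ on, the expected backlog is at least $\rho nN/8$. A delay bound of $C$ would make its time average at most $\rho nC$, a contradiction. ∎

## VII. Conclusion

Under primary interference, a distributed scheduler that knows no rates can operate at any fixed load below capacity and give every packet a bounded slowdown. The slowdown and the overhead depend only on the distance to capacity and the logarithm of the longest route. It remains open to reach slowdown $O(1/\epsilon)$ for all route lengths, and to match the $O(k)$ overhead of the augmentation algorithm when control messages can collide.

## Appendix A: Proof of Lemma 1

During batch $b$, each node has at most $bd$ colored edges. It therefore misses at least $bm/k$ of the $bm$ available colors. In a large cluster two nodes must miss a common color, so step 1 is possible. The color $\beta$ in step 2 also exists.

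Cuts preserve properness. So do flips of whole components, since distinct pairs in a round are disjoint. A pending edge receives a color only when that color is missing at both ends, and different clusters have disjoint node sets. Hence the coloring stays proper.

Fix a large cluster. Its *guarded pairs* are $(v_0,\alpha)$, $(v_r,\alpha)$ and, while $\beta$ is defined, $(v_1,\beta)$. For a guarded pair $(v,c)$, the color $c$ is missing at $v$. So in each round $v$ is an end of its component for the color pair containing $c$, if there is such a pair.

Another cluster can make $c$ present at $v$ only by flipping all or part of that component. Its own node $v_1$ must then be the other end. It must also fire, because a flip without firing has both ends in the flipping cluster. Call such a cluster a *threat*. There are at most three threats in a round, and they are determined before the firing coins of that round are tossed. The probability that any threat fires, up to and including the round in which our cluster stops, is at most
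$$3\cdot2kK\cdot p=\tfrac12.$$

Our cluster consults a firing coin at most once, in the round in which it stops. Toss this coin in advance. The event that a threat fires does not depend on it. With probability at least $p/2$, therefore, no threat fires and our coin says to fire. Assume this event.

Suppose step 3 flips a path ending at $v_0$. Then $\alpha$ becomes missing at $v_1$. Here $r\ge2$, since step 2 did not stop. The node $v_r$ misses $\alpha$ and is neither end of $P$, so it is not on $P$ and still misses $\alpha$. Thus the pending path becomes shorter, with $\alpha$ still missing at both ends.

Initially $r\le2k-1$. Within $2k$ sweeps, the cluster therefore colors an edge in step 2 or fires.

If it fires, the flipped component does not contain $v_0$. Indeed, $v_0$ misses $\alpha$, so it could lie on $P$ only as the far end. In that case $P$ has more than $L$ edges and was cut. After the flip, $\alpha$ is missing at both $v_0$ and $v_1$, and the edge is colored. ∎

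## Appendix B: Proof of Lemma 2

We use the following consequence of [20], [21]. A loopless multigraph of maximum degree $\Delta$ has chromatic index at most
$$\max\bigl\{\Delta+1+\sqrt{\Delta/2},\ \lceil\Gamma\rceil\bigr\},\qquad \Gamma=\max_{|U|\ge3\text{ odd}}\frac{2|E(U)|}{|U|-1}.$$
Let $C'$ consist of the edges not crowded in $C$. Since $m/k\ge1+\sqrt{m/2}$, it suffices to show that $C'$ has no overfull set.

Suppose $U$ is overfull in $C'$. An even component of $C'[U]$ with $u$ nodes has at most $mu/2$ edges. There is at least one odd component. If every odd component with $u$ nodes had at most $m(u-1)/2$ edges, then $U$ would not be overfull. So we may assume that $C'[U]$ is connected.

Let $j$ be the lowest-priority edge of $C'[U]$. Then $C^j$ contains $C'[U]$, so $j$ is crowded in $C$. This contradicts $j\in C'$. ∎

## Appendix C: Proof of Proposition 1

Properness follows from Lemmas 1 and 2. Step 3 uses previously unused colors, and the last $m$ colors are used only for repair.

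Let $j$ be an edge that is not crowded in $G_b$. It is not dropped in step 1, and it is not crowded in any cluster. It can end up uncolored in three ways.

*It never becomes pending.* At the start of a phase, at most $2kd\le2K$ waiting edges touch the clusters of its ends. So $j$ becomes pending with conditional probability at least
$$\frac1{2K}\Bigl(1-\frac1{2K}\Bigr)^{2K-1}\ge\frac1{6K}.$$
It waits through all $\Phi$ phases with probability at most $e^{-\ell}$.

*It is dropped with a large cluster.* Consider the cluster of $j$ after the volunteering step of a phase. It has at most $2k$ nodes, so at most one of its later pieces is large at any time. If a large piece remains after $I$ attempts, then a large piece took part in every attempt and fewer than $K$ attempts succeeded.

By Lemma 1 and the Chernoff bound with mean $Ip/2=4K$, this has probability at most
$$\Pr\{\mathrm{Bin}(I,p/2)<K\}\le e^{-K}.$$
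Over all phases the probability is at most $\Phi e^{-K}\le e^{-\ell}$.

*It is cut and not repaired.* Let $X_v$ be the number of cut edges at a node $v$. In a round, each of the at most $K$ colored edges at $v$ is traced by at most two clusters. Each such cluster cuts that edge with probability at most $p/L$.

Given the past, clusters decide independently, and each cuts at most one edge. So $X_v$ is a sum of indicators whose successive conditional probabilities total at most $2pKR/L=m/20$. It follows that $\mathbb E e^{X_v}\le e^{(e-1)m/20}$, and hence
$$\Pr\{X_v\ge m/4\}\le e^{-m/7}\le e^{-\ell}.$$
If both ends of $j$ have fewer than $m/4$ cut edges, each repair step succeeds for $j$ with probability at least $1/2$.

The total failure probability is at most $4e^{-\ell}+2^{-\ell}\le\eta$. ∎

## Appendix D: Proof of Lemma 3

We first bound the probability of crowding in a random multigraph.

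**Lemma 4.** *Let $Q$ be formed by countably many independent packets, each contributing at most one edge. Suppose the expected number of edges on each link $e$ is at most $mx'_e$, where $\boldsymbol x'$ satisfies (1) with $\gamma=1-2/k$. Add a fixed edge $j$ of lowest priority. Then $j$ is crowded in $Q+j$ with probability at most $\eta$.*

*Proof.* A sum $X$ of independent indicators with mean at most $a$ satisfies
$$\Pr\{X\ge a+z\}\le\exp\Bigl(-\frac{z^2}{2(a+z)}\Bigr).\tag{7}$$
Thus a given end of $j$ has degree at least $d$ in $Q$ with probability at most $e^{-\ell/2}\le\nu^{-20}$.

Now suppose $j$ lies in a connected overfull set $U$ with $u\le k$ nodes. Extend $j$ to a spanning tree of $U$. List the other $u-2$ tree edges so that each joins a new node to those already reached. This gives a sequence of distinct packets with specified links.

Sum, over all such sequences, the probability that the listed packets are on the specified links. Each step starts from at most $k$ nodes, each of expected degree at most $m$. So the sum is at most $K^{u-2}$.

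A sequence determines $U$. The packets outside the sequence are independent of it, and they must contribute more than
$$m(u-1)/2-(u-1)\ge d(u-1)/2$$
edges to $U$. Their expected contribution is at most $(1-2/k)m(u-1)/2$. By (7), this event has probability at most $e^{-\ell(u-1)/4}\le\nu^{-10(u-1)}$.

The probability of crowding is therefore at most
$$2\nu^{-20}+\sum_{u\ge3}\nu^{5(u-2)-10(u-1)}\le2\nu^{-20}+2\nu^{-15}\le\eta.\qquad∎$$

We now prove Lemma 3. Give every packet a *nominal timetable*: it is on $e_1$ in its first $N_1$ own frames, on $e_2$ in the next $N_2$, and so on. This timetable depends only on its index and mark. By Algorithm 1, whenever a packet appears in a batch, it is on its nominal link.

Condition on $\mathcal F_j$. Keep the marks of all indices higher than $j$, including suppressed ones. Replace the other marks by independent copies, and extend the process to all integer slots. The resulting marks are independent, identically distributed over slots, and independent of $\mathcal F_j$.

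Fix a hop $g$ of $j$. Let $Q_r$ be the nominal multigraph of this process in the $r$-th own frame of $j$, counted from the nominal start of hop $g$. Include only packets with the label of $j$. The sequence $(Q_r)_{r\ge1}$ is stationary. Summing over earlier frames of the same parity, its expected number of edges on link $e$ is
$$\frac{T}{k-2}\sum_f\lambda_f\sum_{g':\,e_{g'}=e}\mathbb E N_{g'}\le\frac{k(k+1)}{(k-1)(k-2)}\,mx_e\le\Bigl(1+\frac5k\Bigr)mx_e.$$
Since $(1+5/k)(1-7/k)\le1-2/k$, Lemma 4 applies.

Let $\xi_r$ indicate that $j$, placed on $e_g$ with lowest priority, is crowded in $Q_r+j$. Then $(\xi_r)$ is stationary and $\mathbb E\xi_r\le\eta$. The actual higher-priority edges in the batch of $j$ all belong to $Q_r$. So if $j$ is crowded in its actual batch, then $\xi_r=1$.

Let $\zeta_r$ indicate that $j$ appears in this frame at hop $g$, is not crowded, and is left uncolored. Each coloring uses fresh randomness. By Proposition 1, the sequence $(\zeta_r)$ is stochastically dominated by independent Bernoulli$(\eta)$ variables.

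If $j$ becomes late at hop $g$, then $\sum_{r\le n}(\xi_r+\zeta_r)>n/k$ for some $n$. One of the two sequences therefore has a running average above $1/(2k)$. Wiener's maximal ergodic inequality states that a nonnegative stationary sequence $(X_r)$ satisfies
$$\Pr\Bigl\{\sup_n\frac1n\sum_{r\le n}X_r>a\Bigr\}\le\frac{\mathbb E X_1}{a}.$$
Apply it to $(\xi_r)$ and to the dominating Bernoulli sequence. The probability of becoming late at hop $g$ is at most $4k\eta$. Summing over at most $H$ hops gives $4kH\eta=\delta$. ∎
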